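# How Many Observations Identify the Influential Inputs of a Network?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sensitivity analysis of a networked process is expected to be cheap when every node is simple and all the nodes are recorded. This paper determines how its cost grows with the size of the network. The network has $N$ nodes, and each non-input node is an unknown combination of a bounded number of known basis functions of its direct predecessors. The worst-case number of random runs needed to estimate all the first-order and total Sobol indices within $\varepsilon$ is shown to be $N/(\varepsilon\log N)$, up to a factor of order $\log\log N$. A surrogate with mean squared error $\varepsilon$ needs order $N/\varepsilon$ runs, so the influential inputs can be identified before the output can be predicted. The upper bound assumes no smoothness or stability, and it allows dependent inputs and feedback loops. The lower bound holds for known acyclic graphs of in-degree two, even for distinguishing a total index of zero from a total index of one.

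*Note to Practitioners.* Production records often miss the responses of some units to rare conditions. In a large network, nearly every new run may meet such a condition somewhere. These gaps can be corrected for statistically, but only by a logarithmic factor in the number of runs. Larger savings require designed experiments or further knowledge of the process. The results here are theoretical, and their constants are not optimized for use.

## I. INTRODUCTION

Variation in a manufacturing line or an infrastructure system starts at many inputs and passes through many units. Sobol indices [1] measure how much of the output variance each input accounts for. When the inputs can be chosen, paired runs estimate an index at a cost that does not depend on the size of the system [2]. When only recorded runs are available, the problem is harder. Kernel estimators require smoothness that grows with the number of conditioning inputs [3], and the recent one-step theory requires an accurate regression model [4].

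Liu, Banerjee, and Choe [5] proposed to use the recorded intermediate variables. Their network polynomial chaos expansion (PCE) replaces one large regression with a sequence of local ones, and they measure its cost by the largest local regression. This suggests that local complexity, rather than network size, decides how many observations are needed. They name large networks, dependent inputs, and feedback loops as future work.

This paper answers the question of network size up to a doubly logarithmic factor. Let $m^*$ be the worst-case number of runs needed for accuracy $\varepsilon$ in networks with $N$ nodes of bounded local complexity. The main result, Theorem 5, is
$$
c\,\frac{N}{\varepsilon\log N}\;\le\; m^*\;\le\; C\,\frac{N\log\log N}{\varepsilon\log N}. \tag{1}
$$
Thus no method has a cost that depends on local complexity alone. At the same time, every such network admits sensitivity analysis from $o(N)$ runs, although an accurate surrogate may need order $N$ runs. To my knowledge, both statements are new.

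The closest earlier work concerns unseen categories. Good and Toulmin [6] extrapolated species counts, and logarithmic savings for this and related problems were established in [7]–[9]. Kong and Valiant [10] estimated explained variance in linear models from fewer observations than prediction requires. The idea of signed, smoothed extrapolation weights is taken from [6], [8], [9]. The targets in those works are sums over single categories. In a network, one output depends on many unseen responses, each response decides which are needed next, and their sightings are dependent. The estimator below handles this by extrapolating a Markov chain of linear spans. The lower bound combines the Benaloh–Rudich secret-sharing scheme for connectivity (see [11]) with Margulis's graphs of large girth [12].

Sec. II collects the background. Sec. III presents the estimator and proves the upper bound. Sec. IV proves the lower bound on two example processes. Sec. V concludes.

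## II. TECHNICAL BACKGROUND

All sets and functions are Borel, and $c,C$ denote positive constants that may change from line to line.

### A. Sobol indices

Let the input vector $X\in\mathbb R^n$ have a known law $\mu$, and let the output be $f(X)$. For $u\subseteq\{1,\dots,n\}$, let $\pi_u$ be the law of a pair $(X,X')$ that shares $X_u$ and is otherwise conditionally independent. Both marginals of $\pi_u$ equal $\mu$. Define
$$
\tau_u:=\mathbb E\operatorname{Var}(f(X)\mid X_u)=\int h\,d\pi_u,\qquad h(x,x'):=\tfrac12\big(f(x)-f(x')\big)^2 .
$$
Then $\tau_\emptyset=\operatorname{Var}f(X)$. The first-order and total indices of input $i$ are
$$
S_i=1-\tau_{\{i\}}/\tau_\emptyset,\qquad ST_i=\tau_{\{i\}^c}/\tau_\emptyset . \tag{2}
$$
The same definitions are used for dependent inputs.

### B. Two standard facts

Let $\Pi$ be a Poisson process with finite intensity measure $\nu$. The Mecke formula [13, Ch. 4] states that
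$$
\mathbb E\sum_{a_1,\dots,a_j\in\Pi\ \text{distinct}}g(a_1,\dots,a_j)=\int g\,d\nu^{\otimes j} \tag{3}
$$
for nonnegative or integrable $g$. Distinct points may have equal values.

The bounded differences inequality [14] implies the following. Suppose each of $M$ functions of $K$ independent variables changes by at most $b$ when one variable is replaced. Then the expected largest deviation of these functions from their means is at most $Cb\sqrt{K\log(2M)}$.

### C. A density with a slowly growing power series

Define a probability density on $(0,\infty)$ by
$$
\rho(t)=c_\rho\Big(\frac{\sin\sqrt t}{\sqrt t}\Big)^6=\sum_{i\ge0}\rho_it^i .
$$
The sixth power is at least $(1-t/6)^6\ge1-t$ on $[0,1]$, so $c_\rho\le2$. The mean $\bar\rho$ is finite because $\rho(t)\le2t^{-3}$. Comparison with the series of $\sinh$ gives
$$
\sum_{i\ge0}|\rho_i|t^i\le2e^{6\sqrt t},\qquad t\ge0. \tag{4}
$$

## III. METHODOLOGY

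This section defines the network model, a baseline surrogate, and the proposed estimator. It then gives the theoretical results.

### A. Network model

The process is a known directed graph with at most $N$ nodes, including the inputs. Each non-input node $v$ satisfies
$$
z_v=\langle\theta_v,\phi_v(z_{\mathrm{pa}(v)})\rangle , \tag{5}
$$
where $\mathrm{pa}(v)$ is the set of its direct predecessors. The basis $\phi_v$ is a known map into $\mathbb R^D$, and the coefficient vector $\theta_v$ is unknown. A *model* consists of the graph, the bases, the law $\mu$, and a set of admissible coefficients.

A PCE of order $p$ in $k$ predecessors has $D=\binom{k+p}{p}$. Piecewise polynomials and finite tables also have this form. A *Boolean model* is acyclic, has independent fair bits as inputs, and has Boolean gates of in-degree at most two. The basis $(1,z_1,z_2,z_1z_2)$ shows that $D=4$ suffices for it.

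**Assumption 1.** For all admissible coefficients and every input $x$, the equations (5) have a unique solution $z(x)$. The value $f(x)$ of the output node lies in $[0,1]$.

Uniqueness is automatic in an acyclic graph. A *run* draws $X\sim\mu$ independently and records all of $z(X)$ exactly. Runs are denoted by their inputs, and $\phi_v(x)$ abbreviates $\phi_v(z_{\mathrm{pa}(v)}(x))$.

### B. Network surrogate

For a set $S$ of recorded runs, put
$$
F_v(S):=\operatorname{span}\{\phi_v(a):a\in S\}.
$$
The data reveal the linear functional $\langle\theta_v,\cdot\rangle$ on $F_v(S)$. Call $x$ *determined by $S$* if $\phi_v(x)\in F_v(S)$ for every $v$.

The data show whether $x$ is determined and, if it is, they give $z(x)$. Indeed, look for a solution of (5) whose basis vectors all lie in the spaces $F_v(S)$. This involves only known values, and any such solution equals $z(x)$ by uniqueness. In an acyclic graph, the search is a forward simulation.

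The *network surrogate* returns $f(x)$ when $x$ is determined and $0$ otherwise.

### C. Extrapolated estimator

With $o(N)$ runs, determined pairs $(x,x')$ may be rare and unrepresentative. The estimator gives them signed weights whose expectations are close to one for most pairs.

Let $\ell=\log m$, $L=44\ell$, and $T=c_0\ell/\log\ell$. The absolute constant $c_0\le1$ is chosen so that, for all large $m$,
$$
9\sqrt{LT(1+\log L)}\le\ell/10 . \tag{6}
$$
Take three independent batches $\Pi_0,\Pi_1,\Pi_2$, each containing a Poisson number of runs with mean $m$.

The first batch defines the nodes at which an input is new, and the inputs that are new at one of the same nodes:
$$
B(x):=\{v:\phi_v(x)\notin F_v(\Pi_0)\},\qquad U(x):=\{a:B(a)\cap B(x)\neq\emptyset\}.
$$
Note that $a\in U(x)$ if and only if $x\in U(a)$.

The second batch screens out the inputs for which $U(x)$ is large. Define
$$
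\mathcal G:=\{x:|\Pi_1\cap U(x)|\le\ell\},\qquad \Pi:=\Pi_2\cap\mathcal G .
$$

The weights are computed from $\Pi$. Fix a pair $\xi=(x,x')$. For a finite set $S$ of runs, write $F_v[S]=F_v(\Pi_0\cup S)$ and define
$$
\begin{aligned}
I(S)&:=\{v:\phi_v(x)\notin F_v[S]\ \text{ or }\ \phi_v(x')\notin F_v[S]\},\\
r(S)&:=\textstyle\sum_{v\in I(S)}(D-\dim F_v[S]),\\
A(S)&:=\{a:\phi_v(a)\notin F_v[S]\text{ for some }v\in I(S)\}.
\end{aligned}
$$
These are the unresolved nodes, their missing dimensions, and the informative runs.

For a sequence $(a_1,\dots,a_J)$, let $A_j$ and $r_j$ be the values of $A$ and $r$ at $\{a_1,\dots,a_{j-1}\}$. The sequence is *resolving* if $a_j\in A_j$ for all $j$ and $I(\{a_1,\dots,a_J\})=\emptyset$. Every informative run strictly decreases $r$, so a resolving sequence satisfies
$$
r_1>r_2>\dots>r_J\ge1,\qquad A_j\subseteq U(x)\cup U(x'). \tag{7}
$$

Consider a resolving sequence of runs from $\Pi$. For $\mathbf i\in\mathbb N_0^J$, let $M(\mathbf i)$ count the ways to choose an ordered list of $i_j$ further runs from $\Pi\cap A_j$ for each $j$. No run may be used twice, and the runs $a_1,\dots,a_J$ count as used. Put $\Delta=\{t\in[0,\infty)^J:\sum_jr_jt_j\le T\}$ and
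$$
w(\xi):=\sum_{\substack{\text{resolving}\\ \text{sequences in }\Pi}}\ \sum_{\mathbf i}M(\mathbf i)\int_\Delta\prod_{j=1}^J\rho_{i_j}t_j^{i_j}\,dt . \tag{8}
$$
The empty sequence, if it is resolving, contributes $1$.

By (7), the weight depends on $\Pi$ only through its runs in $U(x)\cup U(x')$. Let $k(\xi)$ be their number. The estimator is
$$
\hat\tau_u:=\int_{\mathcal G\times\mathcal G}h(\xi)\,w(\xi)\,\mathbf 1\{k(\xi)\le L\}\,\pi_u(d\xi). \tag{9}
$$
This is a function of the data. The weight vanishes unless $\Pi_0\cup\Pi$ determines both $x$ and $x'$, and in that case every quantity in the integrand is known.

> **Algorithm 1: Extrapolated Sobol Estimator**
>
> **Input:** the graph, the bases, $\mu$, and $6m$ runs.
>
> **Output:** estimates of $\tau_u$ and of the Sobol indices.
>
> 1. Form $\Pi_0,\Pi_1,\Pi_2$. If they require more than $6m$ runs, return zeros.
> 2. Compute the spaces $F_v(\Pi_0)$ and the screened batch $\Pi$.
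> 3. Evaluate (9), assigning weight zero to undetermined pairs.
> 4. Clip the results to $[0,1]$ and substitute them in (2).

### D. Theoretical result

The first theorem describes the baseline. It is elementary and is included for comparison. Its first part is in the spirit of Rivest and Sloan's node-by-node reliable learning [15].

**Theorem 1.** *Under Assumption 1, the following hold.*

1. *With $m$ runs, the network surrogate has mean squared error at most $ND/(m+1)$.*
2. *For large $N$ and $N^{-1/4}\le\varepsilon\le1/16$, there is a Boolean model in which every surrogate needs $cN/\varepsilon$ runs to attain worst-case mean squared error $\varepsilon$.*
3. *If the graph is acyclic, the bases are polynomial, and $\mu$ has a density, then $D$ runs almost surely determine every input.*

*Proof.* Among $m+1$ vectors in $\mathbb R^D$, at most $D$ lie outside the span of the others. Exchangeability and a union bound over the nodes give the first statement.

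For the second, build a table of $W\asymp N$ unknown fair bits using $O(W)$ gates. A run reads one uniformly chosen entry with probability $\omega$, where $\omega$ is the smallest power of two that is at least $16\varepsilon$. The output is that entry, or $0$ if none is read. If $m\le W/(2\omega)$, a new run reads an unseen entry with probability at least $\omega/2$. The mean squared error, averaged over the table, is then at least $\omega/8>\varepsilon$.

For the third, $\phi_v(x)$ is polynomial in $x$. It therefore lies with probability zero in any given proper subspace of the span of its range. Each run raises the dimension of $F_v$ until that span is reached. ∎

The third statement confirms a size-independent count in an ideal setting. Sec. IV-B shows that it depends on infinitely precise readings.

The next two lemmas control the growth of the spans and the weight (8).

**Lemma 2.** *Let runs arrive as a Poisson process with intensity $\nu(da)\,dt$, where $\nu$ is finite. Let $F(t)$ be spanned by a fixed subspace and the vectors $\phi_v(a)$ that have arrived by time $t$. Put $q(t)=\nu\{a:\phi_v(a)\notin F(t)\}$. Then $\int_0^\infty q(t)\,dt$ has mean at most $D$ and second moment at most $2D^2$.*

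*Proof.* While $F(t)$ is constant and $q(t)>0$, the waiting time for its next increase is exponential with rate $q(t)$. Given the past, this period contributes a standard exponential variable to the integral. There are at most $D$ such periods. The integral is thus dominated by a sum of $D$ independent standard exponential variables. ∎

**Lemma 3.** *Fix $\Pi_0$ and a set $\mathcal H$ of inputs. Compute (8) from a Poisson process $\Pi$ with intensity $\nu=m\mu|_{\mathcal H}$. Then:*

1. *With $k=k(\xi)$, one has $|w(\xi)|\le\exp\big(9\sqrt{kT(1+\log k)}\big)$ if $k\ge1$, and $|w(\xi)|\le1$ if $k=0$.*
2. *The mean $G(\xi):=\mathbb Ew(\xi)$ lies in $[0,1]$. For every law $\pi$ with both marginals equal to $\mu$,*
$$
\int_{\mathcal H\times\mathcal H}(1-G)\,d\pi\le\frac{2\bar\rho D^2N}{mT}.
$$

*Proof.* For the first statement, the case $k=0$ is immediate, so let $k\ge1$. There are at most $k^J$ resolving sequences of length $J$, and each has $J\le k$ and $M(\mathbf i)\le k^{i_1+\dots+i_J}$. By (7), the $r_j$ are distinct positive integers. Hence
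$$
\operatorname{vol}\Delta=\frac{T^J}{J!\prod_jr_j}\le\frac{T^J}{(J!)^2},
$$
and the Cauchy–Schwarz inequality gives, on $\Delta$,
$$
\sum_j\sqrt{t_j}\le\Big(T\sum_j\frac1{r_j}\Big)^{1/2}\le\sqrt{T(1+\log k)} . \tag{10}
$$
By (4), the sum of the absolute values of all the terms in (8) is at most
$$
e^{6\sqrt{kT(1+\log k)}}\sum_{J\ge0}\frac{(2kT)^J}{(J!)^2}\le e^{6\sqrt{kT(1+\log k)}+2\sqrt{2kT}} .
$$
This proves the first statement.

Since $k$ is Poisson, this bound is integrable, and (3) may be applied term by term. With $\lambda_j=\nu(A_j)$, summing the power series gives
$$
G(\xi)=\sum_{J\ge0}\int\mathbf 1\{(a_1,\dots,a_J)\text{ resolving}\}\int_\Delta\prod_j\rho(t_j\lambda_j)\,dt\ \nu^{\otimes J}(da). \tag{11}
$$

This expression is a probability. Consider the Markov chain that draws $a_j$ from $\nu|_{A_j}/\lambda_j$ until no unresolved node remains. Let $V_1,V_2,\dots$ be independent of the chain and of each other, with density $\rho$. Define the cost
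$$
Z:=\sum_jr_jV_j/\lambda_j,
$$
with $Z=\infty$ if the chain reaches an unresolved state at which $\lambda_j=0$. Given the past, the pair $(a_j,V_j/\lambda_j)$ has law $\mathbf 1_{A_j}(a)\rho(t\lambda_j)\,\nu(da)\,dt$. Therefore (11) equals $\mathbb P(Z\le T)$, and Markov's inequality gives
$$
0\le1-G(\xi)\le\frac{\bar\rho}{T}\,\mathbb E\sum_j\frac{r_j}{\lambda_j}. \tag{12}
$$

To bound the last expectation, let runs arrive for all $t\ge0$ with intensity $\nu(da)\,dt$, and keep those that are informative on arrival. The kept runs follow the chain above, with mean waiting times $1/\lambda_j$. If $S_t$ is the set kept by time $t$, then
$$
\mathbb E\sum_jr_j/\lambda_j=\mathbb E\int_0^\infty r(S_t)\,dt .
$$

Let $F_v(t)$ be the span obtained from $\Pi_0$ and *all* the arrivals up to time $t$. It does not depend on $\xi$. While $v$ is unresolved, every arrival that enlarges this span is kept, so $F_v[S_t]=F_v(t)$. Consequently,
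$$
r(S_t)\le D\sum_v\Big(\mathbf 1\{\phi_v(x)\notin F_v(t)\}+\mathbf 1\{\phi_v(x')\notin F_v(t)\}\Big).
$$
Both marginals of $\pi$ restricted to $\mathcal H\times\mathcal H$ are at most $\nu/m$. Integrating over $\xi$ and using Lemma 2 gives
$$
\int_{\mathcal H\times\mathcal H}\mathbb E\sum_j\frac{r_j}{\lambda_j}\,d\pi\le\frac{2D}{m}\sum_v\mathbb E\int_0^\infty\nu\{a:\phi_v(a)\notin F_v(t)\}\,dt\le\frac{2D^2N}{m}.
$$
Together with (12), this proves the second statement. ∎

**Theorem 4.** *Suppose Assumption 1 holds, $m\ge16$, and $\mathcal U$ is a family of at most $\exp(m^{1/5})$ subsets of the inputs. Algorithm 1 satisfies*
$$
\mathbb E\max_{u\in\mathcal U}|\hat\tau_u-\tau_u|\le C\Big(\frac{D^2N\log\log m}{m\log m}+m^{-1/4}\Big),
$$
*where $C$ is an absolute constant.*

*Proof.* The clipped error is at most one, so we may assume that $m$ is large. The batches require more than $6m$ runs with probability at most $e^{-m}$, so this event may be ignored.

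*Step 1: Screening.* Put $p_v=\mu\{x:v\in B(x)\}$. Apply Lemma 2 with $\nu=m\mu$, viewing $\Pi_0$ as the arrivals up to time one. Since $q$ is nonincreasing, $mp_v=q(1)\le\int_0^\infty q$. Hence $\mathbb Ep_v^2\le2D^2/m^2$. Also,
$$
\int\mu(U(x))\,\mu(dx)\le\sum_vp_v^2 .
$$
Markov's inequality for $|\Pi_1\cap U(x)|$ now gives
$$
\mathbb E\mu(\mathcal G^c)\le\frac{2D^2N}{m\ell}. \tag{13}
$$

Let $\mathcal H=\{x\in\mathcal G:m\mu(U(x))\le6\ell\}$. A Poisson variable with mean above $6\ell$ is at most $\ell$ with probability at most $e^{\ell-6\ell(1-1/e)}\le m^{-2}$. Therefore
$$
\mathbb E\mu(\mathcal G\setminus\mathcal H)\le m^{-2}. \tag{14}
$$

Define $\tilde\tau_u$ as in (9), with $\mathcal H$ replacing $\mathcal G$ both in the integral and in the definition of $\Pi$. By (14), $\Pi_2$ avoids $\mathcal G\setminus\mathcal H$ with probability at least $1-1/m$. By (6) and Lemma 3, the truncated weights are at most $m^{1/10}$ in absolute value. On that event, each integral (9) thus differs from $\tilde\tau_u$ by at most $m^{1/10}\mu(\mathcal G\setminus\mathcal H)$. Clipping cannot increase the error, so it suffices to analyze $\tilde\tau_u$. Condition on $\Pi_0$ and $\Pi_1$ in the next two steps.

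*Step 2: Bias.* For $\xi\in\mathcal H\times\mathcal H$, the count $k=k(\xi)$ is Poisson with mean at most $12\ell$. Hence $\mathbb Ee^k\le e^{12(e-1)\ell}\le m^{21}$. Since $(1+\log k)/k$ is decreasing, (6) and Lemma 3 give $|w|\le e^{k/2}$ for $k>L$. It follows that
$$
\mathbb E\big[|w|\mathbf 1\{k>L\}\big]\le e^{-L/2}\,\mathbb Ee^k\le1/m .
$$
Using $0\le h\le1/2$ and the second part of Lemma 3,
$$
|\mathbb E\tilde\tau_u-\tau_u|\le\mu(\mathcal H^c)+\frac{\bar\rho D^2N}{mT}+\frac1m . \tag{15}
$$
The right side does not depend on $u$.

*Step 3: Fluctuation.* Adding a run $a\in\mathcal H$ to $\Pi$ changes the truncated weight of $(x,x')$ only if $x\in U(a)$ or $x'\in U(a)$. Such pairs have $\pi_u$-measure at most $12\ell/m$. Thus $\tilde\tau_u$ changes by at most
$$
\alpha:=12\ell\,m^{-9/10}.
$$

Given $K=|\Pi|$, the runs are independent, and replacing one changes $\tilde\tau_u$ by at most $2\alpha$. Moreover, $\mathbb E(\tilde\tau_u\mid K)$ is $\alpha$-Lipschitz in $K$, and $K$ is Poisson with mean at most $m$. Sec. II-B therefore gives
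$$
\mathbb E\max_{u\in\mathcal U}|\tilde\tau_u-\mathbb E\tilde\tau_u|\le C\alpha\sqrt{m\log(2|\mathcal U|)}+\alpha\sqrt{2m}\le Cm^{-1/4}.
$$

Finally, average (15) over $\Pi_0$ and $\Pi_1$, using (13) and (14). ∎

Fix $D\ge4$ and $v_0\in(0,1/4]$. Consider the models that have at most $N$ nodes, satisfy Assumption 1, and have $\operatorname{Var}f\ge v_0$. Let $m^*$ be the smallest number of runs with the following property. Every such model admits an estimator that, for all admissible coefficients, recovers all the indices (2) within $\varepsilon$ with probability at least $2/3$.

**Theorem 5.** *The bounds (1) hold for all large $N$ and all $N^{-1/4}\le\varepsilon<1/2$. The constant $c$ is absolute, and $C$ depends only on $D$ and $v_0$.*

*Proof.* Apply Theorem 4 to the at most $2N+1$ sets appearing in (2), with
$$
m=\Big\lceil C_1\frac{N\log\log N}{\varepsilon\log N}\Big\rceil .
$$
Here $\log m\asymp\log N$ and $m^{-1/4}=o(\varepsilon)$. For large $C_1$, Markov's inequality shows that all the errors are at most $\delta=v_0\varepsilon/4$ with probability at least $2/3$. Since $0\le\tau_u\le\tau_\emptyset$, each ratio in (2) then has error at most $2\delta/(v_0-\delta)\le\varepsilon$.

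For the lower bound, apply Theorem 6 below, with $\omega$ the smallest power of two exceeding $2\varepsilon$. An estimator of the required accuracy would distinguish its two distributions with both error probabilities at most $1/3$. This needs total variation distance at least $1/3$. ∎

## IV. APPLICATIONS

Two processes show that the nearly linear cost cannot be avoided. The first is discrete. The second has continuous inputs and polynomial nodes.

### A. Multistage routing process

In this process, a part follows a random route through a sequence of stages. Each link may flip its state, in a way that depends on a supplier bit $x_0$. The question is whether the supplier affects the final state.

**Theorem 6.** *Let $N$ be large and let $\omega\in[N^{-1/4},1]$ be a power of two. There is a Boolean model with at most $N$ nodes, and two distributions on its coefficients indexed by $\beta\in\{0,1\}$, with the following properties.*

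1. *Under distribution $\beta$, one always has $\operatorname{Var}f=1/4$ and $ST_0=\beta\omega$.*
2. *For $m\le cN/(\omega\log N)$, the two resulting laws of $m$ fully recorded runs have total variation distance $O(\log N/N)$.*

*Proof.* *Step 1: The layout.* Let $d$ be a large absolute power of two, and let $p$ be a prime that is large in terms of $d$. The matrices $P=\left(\begin{smallmatrix}1&2\\0&1\end{smallmatrix}\right)$ and $P^{\mathsf T}$ freely generate a free group, as used in [12]. Hence so do the conjugates
$$
\gamma_a=P^aP^{\mathsf T}P^{-a}=\begin{pmatrix}1+4a&-8a^2\\2&1-4a\end{pmatrix},\qquad a=1,\dots,d .
$$
These matrices and their inverses have row-sum norm at most $13d^2$. Put
$$
g=\Big\lfloor\frac{\log p}{4\log(13d^2)}\Big\rfloor,\qquad W=|SL_2(\mathbb F_p)|=p^3-p,\qquad R=\lceil\log_2W\rceil .
$$
A nonempty reduced word of length at most $3g$ is a nonidentity integer matrix with entries bounded by $p^{3/4}$. It is therefore not the identity modulo $p$. Also, $R/g\le C\log d$ with $C$ absolute.

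The layout has *stations* $(j,s)$ for $0\le j\le R$ and $s\in SL_2(\mathbb F_p)$. It has a *link* from $(j-1,s)$ to $(j,s\gamma_a)$ for each $a$. An undirected cycle gives a reduced word equal to the identity modulo $p$. Thus the layout has no cycle of length at most $3g$.

*Step 2: The network.* A run is *active* with probability $\omega$. An active run starts at a uniform station from a fixed subset of stage $0$ of size $2^{\lfloor\log_2W\rfloor}$. It then follows uniformly chosen links to stage $R$. An inactive run uses no link. All these choices are made by $O(\log W+\log(1/\omega))$ fair input bits.

Each link $e$ has two unknown bits $\theta_{e,0}$ and $\theta_{e,1}$. With two more fair inputs $x_0$ and $x_*$, the output is
$$
f=x_*\oplus\bigoplus_{e\text{ used}}\theta_{e,x_0}.
$$
Because of $x_*$, its variance is $1/4$.

Known gates compute the indicator of each station and link, and the indicator $t_{e,b}$ that $e$ is used and $x_0=b$. The only unknown gates compute $\theta_{e,b}t_{e,b}$, and a known tree of exclusive-or gates combines their values. This uses $O(dWR+\log(1/\omega))$ nodes of in-degree at most two. By Bertrand's postulate, $p$ can be chosen so that there are at most $N$ nodes and $W\asymp N/\log N$.

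Let $E_b$ be the set of links used by the recorded runs with $x_0=b$. The whole record is a function of the inputs and of the bits $\theta_{e,b}$ with $e\in E_b$.

*Step 3: The two distributions.* Give every station a bit $\sigma$. It equals $0$ on stage $0$, equals $\beta$ on stage $R$, and is independent and fair elsewhere. Draw the $\theta_{e,0}$ as independent fair bits. For a link $e$ with endpoints $e^-$ and $e^+$, set
$$
\theta_{e,1}=\theta_{e,0}\oplus\sigma(e^-)\oplus\sigma(e^+).
$$
The station bits telescope along each route. Changing $x_0$ therefore changes $f$ exactly when the run is active and $\beta=1$. This gives $ST_0=\beta\omega$.

Fix the inputs of all the runs. The bits $(\theta_{e,0})_{e\in E_0}$ and $(\theta_{e,1})_{e\in E_1\setminus E_0}$ are jointly uniform and independent of $\sigma$. The only other information in the record is
$$
\sigma(e^-)\oplus\sigma(e^+),\qquad e\in E_0\cap E_1 .
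$$
Suppose that no undirected path in $E_0\cap E_1$ joins stage $0$ to stage $R$. Flip $\sigma$ on stage $R$ and on all the stations connected to it through $E_0\cap E_1$. This bijection exchanges the two laws of $\sigma$ and preserves the displayed bits. The two records then have the same law.

It remains to show that such a path exists with probability at most $1/W$ when $m\le W/\omega$.

*Step 4: Overlap with a fixed path.* Fix a self-avoiding undirected path $Q$ with $R$ links. We claim that a forward random walk from any station uses at most $\chi:=d^{-3/4}$ links of $Q$ in expectation.

The possible first $g$ steps of the walk form a tree. Cut $Q$ into $\lceil R/g\rceil$ pieces of length at most $g$. If a piece meets the tree, consider its first and last stations in the tree. They are joined by a path of length at most $g$ within the piece, and by a path of length at most $2g$ within the tree. These paths coincide, because there is no cycle of length at most $3g$. The piece thus contains at most two tree links at each depth. It contributes at most $2\sum_{i\ge1}d^{-i}\le4/d$ to the expectation.

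After $g$ steps, no station has probability above $d^{-g}$. This remains true later, since each step averages permutations. The expected overlap is therefore at most
$$
4\lceil R/g\rceil/d+Rd^{-g}\le\chi
$$
for large $d$ and $p$. This proves the claim.

*Step 5: No crossing path.* Let $H$ be the number of links of $Q$ used by one run. Each link is used with probability at most $2\omega/(dW)$. The claim and the strong Markov property give
$$
\mathbb P(H\ge j)\le\frac{2\omega R}{dW}\chi^{j-1},\qquad j\ge1 .
$$
Since $d\chi\ge2$, it follows that
$$
\mathbb E(2\chi)^{-H}\le1+\frac{2\omega R}{dW\chi}\le1+\frac{\omega R}{W}.
$$

Condition on the supplier bits, so that $E_0$ and $E_1$ are independent. If $Q\subseteq E_b$, the overlaps of at most $m$ independent runs sum to at least $R$. For $m\le W/\omega$, Markov's inequality gives
$$
\mathbb P(Q\subseteq E_b)\le(2\chi)^R(1+\omega R/W)^m\le(2e\chi)^R .
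$$

Every crossing path contains a self-avoiding path with $R$ links that starts in stage $0$. There are at most $W(2d)^R\le(4d)^R$ such paths. The probability that $E_0\cap E_1$ contains a crossing path is therefore at most
$$
(4d)^R(2e\chi)^{2R}=\big(16e^2d^{-1/2}\big)^R\le2^{-R}\le1/W
$$
for large $d$. ∎

### B. Polynomial process with finite-resolution sensors

By Theorem 1, a bounded number of exact runs suffices for polynomial nodes and continuous inputs. Any fixed sensor resolution restores the lower bound.

**Corollary 7.** *Fix an integer $q\ge1$, and round every node reading to the nearest multiple of $1/q$. For large $N$, there is an acyclic model with at most $N$ nodes, independent uniform inputs on $[-1,1]$, in-degree at most two, and polynomial nodes of degree at most three, with the following property. At least $cN/\log N$ runs are needed to distinguish $ST_0\le0.01$ from $ST_0\ge0.99$ with probability $2/3$.*

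*Proof.* Take the model of Theorem 6 with $\omega=1$ and at most $N/2$ nodes. Replace each gate by its multilinear extension. Replace each input bit by $(1+\psi^{\circ s}(t))/2$, where $t$ is uniform on $[-1,1]$ and $\psi^{\circ s}$ is the $s$-fold iterate of
$$
\psi(t)=(3t-t^3)/2 .
$$

The odd map $\psi$ preserves $[0,1]$. It satisfies $\psi(t)\ge11t/8$ on $[0,1/2]$ and $1-\psi(t)\le\frac32(1-t)^2$ on $[0,1]$. Hence some $s=O(\log N)$ gives
$$
|\psi^{\circ s}(t)-\operatorname{sign}t|\le(3/4)^{N^2}\qquad\text{whenever }|t|\ge N^{-2}.
$$
Only $O(\log^2N)$ nodes are added.

Each multilinear gate maps $[0,1]^2$ into $[0,1]$ and at most doubles the largest error. If all the inputs satisfy $|t|\ge N^{-2}$, every original node is thus within $2^N(3/4)^{N^2}<1/(2q)$ of its Boolean value. This holds throughout $m\le N$ runs with probability $1-o(1)$.

On that event, the rounded record is a known function of the Boolean record and of the magnitudes $|t|$, which are independent of it. For $m\le cN/\log N$, the two laws therefore remain at total variation distance $o(1)$. The output changes by $o(1)$ in $L^2$, uniformly over the coefficients, so $ST_0=\beta+o(1)$. ∎

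## V. CONCLUSION

For networks of $N$ simple nodes, the worst-case number of recorded runs needed to identify the influential inputs is $N/(\log N)^{1-o(1)}$. This is fewer than an accurate surrogate requires, and far more than the size of any single node's basis. The upper bound covers arbitrary known input laws and uniquely solvable feedback loops.

The factor $\log\log N$ in (1) remains open. It arises from the harmonic sum in (10). The upper bound also assumes a known graph, correctly specified bases, and exact readings. Whether the logarithmic saving survives measurement noise or an unknown graph is not settled here.
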